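\documentclass[aps,pra,10pt,twocolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathscr M}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\id}{\operatorname{id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Projection Proof of Quadratic Approximate-Degradability Bounds for Noisy Landau--Streater Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Approximate degradability bounds the quantum capacity of a channel in terms of how well the receiver can simulate the environment. For the noisy Landau--Streater channel with spin $j$ and noise probability $0\le p\le1/8$, Lo, Lee, and Hsieh proved that an explicit degrading map has diamond-norm error between $4p^2/\kappa$ and $(2+8/\kappa)p^2$, where $\kappa=j(j+1)$. We give a simpler proof of their theorem. One orthogonal projection bounds the error by four times the distance between two points in the plane. This replaces both the block decomposition of the error and the polynomial estimates needed for its cross terms. For the same map and interval, the argument improves the upper bound to $6p^2/\kappa$, which is within a factor $3/2$ of the lower bound at every spin. On that interval it also reproves, with smaller constants, their common adjoint-eigenvalue criterion and the quadratic bound of Lee and Hsieh for mixtures of the identity with an arbitrary finite-dimensional channel.
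\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A channel is degradable when its receiver can simulate its environment, and its quantum capacity is then given by a single-letter formula \cite{devetak}. If the simulation succeeds only up to a small diamond-norm error, the formula remains approximately valid \cite{sutter}. Applying this principle takes two steps: choosing a degrading map and estimating its error. This paper simplifies the second step for noisy Landau--Streater (NLS) channels, which apply the spin-$j$ channel of Ref.~\cite{landau} with probability $p$ and otherwise leave the input unchanged.

The choice of map goes back to Leditzky, Leung, and Smith \cite{lls}. They degraded a weak Pauli channel by its own complement, taken at slightly larger noise parameters, and obtained an error of order $p^2$. Lo, Lee, and Hsieh \cite{llh} adapted this construction to NLS channels and made the estimate uniform in the spin. With $\kappa=j(j+1)$, their main result, Theorem~2 of Ref.~\cite{llh}, states that the error $e_j(p)$ of their map obeys
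\begin{equation}\label{eq:known}
 \frac{4p^2}{\kappa}\le e_j(p)\le\Bigl(2+\frac8\kappa\Bigr)p^2\le\frac{38}{3}p^2
\end{equation}
for $0\le p\le1/8$. They split the error into a scalar block, a noise block, and two cross blocks, and bound each kind by a separate argument. The cross blocks require a further appendix of polynomial estimates.

Lee and Hsieh \cite{lh} subsequently proved a bound $6\varepsilon^2$ for every channel at diamond distance $\varepsilon$ from the identity, again by block estimates. They also showed that, at fixed spin, both $e_j(p)$ and the optimal error equal $4p^2/\kappa+o(p^2)$. These results do not contain Eq.~\eqref{eq:known}: the universal bound gives $24p^2$ for a different map, and the asymptotic formula has no explicit remainder.

Our proof does not compute the blocks. It applies the adjoint channel to the Kraus list that defines the degrading map and compares the result with the original list. The paper makes three contributions.

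\textit{(i) A projection estimate.} For any finite-dimensional channel, the reconstruction error is at most four times the distance between these two lists (Lemma~\ref{lem:projection}).

\textit{(ii) A short proof of the spin-uniform bound.} For NLS channels, that distance is a Euclidean distance in $\mathbb R^2$. The mean value theorem for the square root then gives
\begin{equation}
 \frac{4p^2}{\kappa}\le e_j(p)\le\frac{6p^2}{\kappa},\qquad 0\le p\le\frac18,
\end{equation}
which implies Eq.~\eqref{eq:known} and removes its spin-independent term $2p^2$.

\textit{(iii) Other noise channels.} On the same interval, the lemma lowers the bound $(2+8\gamma)p^2$ of Ref.~\cite{llh}, for noise Kraus operators with a common real adjoint eigenvalue $1-\gamma$, to $7\gamma p^2$. It also lowers the bound $24p^2$ of Ref.~\cite{lh}, for mixtures of the identity with any channel, to $12p^2$.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:projection} and \ref{sec:main} contain the whole proof of the main theorem and a comparison with the earlier proof. The extensions in Sec.~\ref{sec:further} are not needed for it.

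\section{Conventions and channel model}\label{sec:prelim}

\subsection{Channels, complements, and norms}

We work in finite dimensions. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm, and $\|\cdot\|_1$ is the trace norm. Identity tensor factors are usually suppressed.

A Kraus list on a system $A$ is a finite family $(K_\mu)$ of operators with $\sum_\mu K_\mu^\dagger K_\mu=I$. It defines an isometry $V=\sum_\mu K_\mu\otimes|\mu\rangle$ from $A$ to $A\otimes F$. The associated channel, its adjoint, and its complement are
\begin{align}
 \N(X)&=\tr_F(VXV^\dagger),\\
 \N^\dagger(Y)&=V^\dagger(Y\otimes I_F)V,\label{eq:adjoint}\\
 \N^c(X)&=\sum_{\mu,\nu}\tr(K_\mu XK_\nu^\dagger)\,|\mu\rangle\langle\nu|.\label{eq:complement}
\end{align}
We write $E$ for the output system of $\N^c$, which is a copy of $F$. The optimal reconstruction error $\eta(\N)$ is the infimum of $\|\N^c-\D\circ\N\|_\diamond$ over all channels $\D$ from $A$ to $E$.

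For channels $\Phi,\Psi$ with input $A$, we use the standard formula \cite[Sec.~3.3]{watrous}
\begin{equation}\label{eq:diamond}
 \|\Phi-\Psi\|_\diamond=\max_{\psi}\bigl\|\bigl(\id_R\otimes(\Phi-\Psi)\bigr)(\psi\psi^\dagger)\bigr\|_1,
\end{equation}
where $R$ is a copy of $A$ and $\psi$ runs over unit vectors in $R\otimes A$. This is the normalization of Ref.~\cite{llh}.

\subsection{The NLS family and its degrading map}

For $j\in\{1/2,1,3/2,\ldots\}$, put $\kappa=j(j+1)\ge3/4$. The Hermitian spin matrices satisfy $[J_1,J_2]=iJ_3$, its cyclic permutations, and $\sum_kJ_k^2=\kappa I$. With $L_k=J_k/\sqrt\kappa$, the NLS channel $\M_{j,p}$ is defined by the Kraus list
\begin{equation}\label{eq:kraus}
 K_0=\sqrt{1-p}\,I,\qquad K_k=\sqrt p\,L_k\quad(k=1,2,3).
\end{equation}
The degrading map of Ref.~\cite{llh} is $\M_{j,s}^c$, where
\begin{equation}\label{eq:shift}
 s=p+\frac{2p^2}{\kappa}.
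\end{equation}
Its error and the optimal error are
\begin{align}
 e_j(p)&=\|\M_{j,p}^c-\M_{j,s}^c\circ\M_{j,p}\|_\diamond,\\
 \eta_j(p)&=\eta(\M_{j,p}).
\end{align}

\section{A projection estimate for the reconstruction error}\label{sec:projection}

We purify the true and the simulated environment in one space. We then project the second purification onto the range of $V$, where the first already lies.

\begin{lemma}[Projection estimate]\label{lem:projection}
Let $(K_\mu)$ and $(K'_\mu)$ be Kraus lists on $A$ with the same index set. Let $\N$ be the channel of the first list, and let $\D$ be the complement defined by the second. Put
\begin{equation}\label{eq:mismatch}
 \Delta_\mu=K_\mu-\N^\dagger(K'_\mu),\qquad
 \epsilon=\Bigl\|\sum_\mu\Delta_\mu^\dagger\Delta_\mu\Bigr\|^{1/2}.
\end{equation}
Then $\|\N^c-\D\circ\N\|_\diamond\le4\epsilon$.
\end{lemma}

\begin{proof}
Let $V$ be the isometry of $\N$, and fix a unit vector $\psi\in R\otimes A$. For $y\in R\otimes A\otimes F\otimes E$, write $\rho_y=\tr_{AF}(yy^\dagger)$. The outputs of $\N^c$ and $\D\circ\N$ on $\psi$ are $\rho_u$ and $\rho_v$, for the unit vectors
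\begin{equation}
 u=\sum_\mu VK_\mu\psi\otimes|\mu\rangle,\qquad
 v=\sum_\mu K'_\mu V\psi\otimes|\mu\rangle.
\end{equation}
By Eq.~\eqref{eq:adjoint}, the projection $\Pi=VV^\dagger$ sends $v$ to
\begin{equation}
 w=\sum_\mu V\N^\dagger(K'_\mu)\psi\otimes|\mu\rangle,
\end{equation}
so $\|u-w\|\le\epsilon$ and $\|w\|\le1$. Hence
\begin{equation}\label{eq:near}
 \|\rho_u-\rho_w\|_1\le\|(u-w)u^\dagger+w(u-w)^\dagger\|_1\le2\epsilon.
\end{equation}
Because $\Pi$ acts only on the systems that are traced out, $\rho_v=\rho_{\Pi v}+\rho_{(I-\Pi)v}$. Thus $\rho_v-\rho_w$ is positive semidefinite, and
\begin{equation}\label{eq:rest}
 \|\rho_v-\rho_w\|_1=1-\tr\rho_w=\tr(\rho_u-\rho_w)\le2\epsilon.
\end{equation}
Adding Eqs.~\eqref{eq:near} and \eqref{eq:rest} gives $\|\rho_u-\rho_v\|_1\le4\epsilon$.
\end{proof}

The ingredients are familiar. The relation $\rho_v\succeq\rho_w$ is the Kadison--Schwarz inequality \cite{kadison,choi} in dilated form. Equation~\eqref{eq:near} is the elementary direction of Stinespring continuity \cite{ksw}. Bounding a positive remainder by the missing trace is also a standard step; see, for example, Lemma~7 of Ref.~\cite{gao}.

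The closest precedent we know for the lemma itself is Ref.~\cite{lh}. There the noise Kraus operators are corrected so as to undo $\N^\dagger$ to first order, and a positive Gram matrix appears as the leading term of the noise block. Lemma~\ref{lem:projection} uses positivity exactly, before any expansion, and this is what makes the block estimates unnecessary.

\section{A two-sided spin-uniform bound}\label{sec:main}

\subsection{The adjoint action on the Kraus list}

To apply the lemma, we need the action of $\M_{j,p}^\dagger$ on the operators in Eq.~\eqref{eq:kraus}. We repeat the short Casimir calculation used in Ref.~\cite{llh}. The commutation relations give $[J_l,[J_l,J_k]]=J_k$ for each of the two indices $l\ne k$. Therefore
\begin{equation}
 2J_k=\sum_l[J_l,[J_l,J_k]]=2\kappa J_k-2\sum_lJ_lJ_kJ_l,
\end{equation}
and it follows that
\begin{equation}\label{eq:eigen}
 \M_{j,p}^\dagger(I)=I,\qquad
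 \M_{j,p}^\dagger(L_k)=\Bigl(1-\frac p\kappa\Bigr)L_k.
\end{equation}
The number $\epsilon$ in Lemma~\ref{lem:projection} will thus be the distance between the points $(\sqrt{1-p},\sqrt p)$ and $(\sqrt{1-s},(1-p/\kappa)\sqrt s)$.

\begin{theorem}[Spin-uniform error bound]\label{thm:main}
Let $j$ be any spin and let $0\le p\le1/8$. Then $s\le1/6$, so that $\M_{j,s}^c$ is a channel, and
\begin{equation}\label{eq:main}
 \frac{4p^2}{\kappa}\le e_j(p)\le\frac{4p^2}{\kappa}\sqrt{\frac{1+4p}{1-s}}\le\frac{6p^2}{\kappa}.
\end{equation}
In particular,
\begin{equation}\label{eq:original}
 \eta_j(p)\le e_j(p)\le\Bigl(2+\frac8\kappa\Bigr)p^2\le\frac{38}{3}p^2,
\end{equation}
and $e_j(p)=\Theta(p^2/\kappa)$ with absolute constants.
\end{theorem}

\subsection{A distance estimate in the plane}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $x=p/\kappa$ and $\delta=s-p=2px$. Then $x\le4p/3\le1/6$ and $s=p(1+2x)\le1/6$. We have $(1-x)\sqrt s=\sqrt{pt}$, where
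\begin{equation}\label{eq:t}
 t=(1-x)^2(1+2x)=1-3x^2+2x^3
\end{equation}
satisfies
\begin{equation}\label{eq:t-bound}
 0\le1-t\le3x^2\le2\delta\le s.
\end{equation}

Apply Lemma~\ref{lem:projection} to the lists \eqref{eq:kraus} with parameters $p$ and $s$. By Eq.~\eqref{eq:eigen} and $\sum_kL_k^\dagger L_k=I$,
\begin{equation}\label{eq:plane}
 \epsilon^2=\bigl(\sqrt{1-p}-\sqrt{1-s}\bigr)^2+p\bigl(1-\sqrt t\bigr)^2.
\end{equation}
Both $1-p$ and $t$ lie in $[1-s,1]$, where the square root has slope at most $1/(2\sqrt{1-s})$. Hence
\begin{equation}\label{eq:finish}
 e_j(p)\le4\epsilon\le2\sqrt{\frac{\delta^2+p(1-t)^2}{1-s}}
 \le2\delta\sqrt{\frac{1+4p}{1-s}}.
\end{equation}
Here $2\delta=4p^2/\kappa$, and the last root is at most $\sqrt{9/5}<3/2$. This proves the upper bounds in Eq.~\eqref{eq:main}. They imply Eq.~\eqref{eq:original}, since $\kappa\ge3/4$.

The lower bound is obtained as in Ref.~\cite{llh}. For any input state, the observable $2|0\rangle\langle0|-I_E$ has expectation $1-2p$ in the true environment and $1-2s$ in the simulated one. Its operator norm is one, so $e_j(p)\ge2\delta$.
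\end{proof}

\subsection{Comparison with the block argument}

The degrading map, Eq.~\eqref{eq:eigen}, and the lower bound are shared with Ref.~\cite{llh}. The simplification lies in the upper bound, and it has two parts.

First, one estimate replaces three. The entries of the complement involve the products $K_\nu^\dagger K_\mu$. For NLS channels these are multiples of $I$, $L_k$, and $L_lL_k$, and the block argument treats each type separately. Lemma~\ref{lem:projection} involves the adjoint action on the Kraus operators alone. The products $L_lL_k$ are the source of the term $2p^2$ in Eq.~\eqref{eq:known}, and here they are controlled by positivity.

Second, the scalar appendix disappears. In the cross blocks the two amplitudes are multiplied, giving the coefficient $\sqrt{p(1-p)}-(1-x)\sqrt{s(1-s)}$. Appendix~A of Ref.~\cite{llh} rationalizes this coefficient and expands a numerator of degree six in $p$. It then bounds a cubic factor from both sides and the denominator from below. In Eq.~\eqref{eq:plane} the amplitudes are separate coordinates, and the entire cancellation is the absence of a linear term in Eq.~\eqref{eq:t}.

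The projection cannot be dropped from our argument. In the notation of the two proofs,
\begin{equation}
 \|u-v\|^2\ge\|v-w\|^2=\delta+p(1-t)\ge\delta.
\end{equation}
The direct estimate $\|\rho_u-\rho_v\|_1\le2\|u-v\|$ therefore gives nothing better than order $p$ at fixed spin. The component $v-w$, however, has no coherence with $w$ after the partial trace, so it contributes only its squared norm.

\section{Extensions to other noise channels}\label{sec:further}

Let $(L_1,\ldots,L_r)$ now be any Kraus list on $A$, with channel $\LL$. Put $\N_p=(1-p)\id+p\LL$, and define $\N_p^c$ by the list $(\sqrt{1-p}\,I,\sqrt pL_1,\ldots,\sqrt pL_r)$.

\subsection{A common adjoint eigenvalue}

The next statement has the hypothesis and degrading map of Proposition~1 of Ref.~\cite{llh}, and it implies the bound $(2+8\gamma)p^2$ proved there.

\begin{proposition}[Common-eigenvalue bound]\label{prop:common}
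Assume that $\LL^\dagger(L_k)=(1-\gamma)L_k$ for all $k$, with $\gamma$ real. Then $0\le\gamma\le2$. If $0\le p\le1/8$ and $s=p+2\gamma p^2$, then $s\le3/16$ and
\begin{equation}
 4\gamma p^2\le\|\N_p^c-\N_s^c\circ\N_p\|_\diamond\le7\gamma p^2.
\end{equation}
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:adjoint}, $\LL^\dagger$ does not increase the operator norm. Some $L_k$ is nonzero, so $|1-\gamma|\le1$. Repeat the proof of Theorem~\ref{thm:main} with $x=\gamma p\le2p\le1/4$. Now $\delta=2px\le p/2$, so $s\le3/16$ and Eq.~\eqref{eq:t-bound} becomes
\[
 0\le1-t\le3x^2\le3\delta\le s.
\]
The last root in Eq.~\eqref{eq:finish} is replaced by $\sqrt{(1+9p)/(1-s)}\le\sqrt{34/13}<7/4$. The lower bound $2\delta=4\gamma p^2$ is unchanged.
\end{proof}

\subsection{Arbitrary mixtures with the identity}

Without an eigenvalue assumption, we use the corrected Kraus operators of Lee and Hsieh \cite{lh}. Write operators $Y_1,\ldots,Y_r$ as a column $Y=\sum_kY_k\otimes|k\rangle$, so that $Y^\dagger Y=\sum_kY_k^\dagger Y_k$. Maps act on columns entrywise. Put
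\begin{gather}
 B=\sqrt p\sum_kL_k\otimes|k\rangle,\qquad \mathcal G=\id-\N_p^\dagger,\nonumber\\
 T=B+\mathcal G(B).
\end{gather}
For the following map, Sec.~III-C of Ref.~\cite{lh} gives the bound $24p^2$.

\begin{proposition}[Bound for arbitrary mixtures]\label{prop:mixture}
For $0\le p\le1/8$, the operators $(I-T^\dagger T)^{1/2},T_1,\ldots,T_r$ form a Kraus list. Its complement $\D$ satisfies
\begin{equation}
 \|\N_p^c-\D\circ\N_p\|_\diamond\le12p^2.
\end{equation}
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:adjoint}, $\LL^\dagger$ does not increase the norm of a column. Since $\mathcal G=p(\id-\LL^\dagger)$, we get $\|\mathcal G(Y)\|\le2p\|Y\|$. As $B^\dagger B=pI$, the eigenvalues of $T^\dagger T$ lie between $p(1-2p)^2$ and $p(1+2p)^2$. They are therefore below $1/4$ and within $9p^2/2$ of $p$. In particular, the Kraus list is well defined.

The square root has slope at most $1/\sqrt3$ on $[3/4,1]$. Diagonalizing $T^\dagger T$ thus gives $\|\Delta_0\|^2\le27p^4/4$ once we know that $\N_p^\dagger$ is unital and contractive, as it is by Eq.~\eqref{eq:adjoint}, because
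\[
 \Delta_0=\N_p^\dagger\bigl(\sqrt{1-p}\,I-(I-T^\dagger T)^{1/2}\bigr).
\]
The other $\Delta_k$ form the column
\[
 B-(\id-\mathcal G)(\id+\mathcal G)(B)=\mathcal G^2(B),
\]
whose squared norm is at most $16p^5\le2p^4$. Hence $\epsilon\le3p^2$, and Lemma~\ref{lem:projection} gives the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The spin-uniform theorem of Lo, Lee, and Hsieh follows from one projection, the Casimir identity, and a distance estimate in the plane. For $0\le p\le1/8$, this proof determines the error of their degrading map within a factor $3/2$. It also gives $e_j(p)=(4p^2/\kappa)(1+O(p))$ with a remainder independent of $j$, which makes the fixed-spin asymptotics of Lee and Hsieh for this map uniform in the spin.

Lemma~\ref{lem:projection} assumes neither symmetry nor weak noise. It suggests choosing degrading maps by solving $\N^\dagger(K'_\mu)=K_\mu$ approximately among Kraus lists. Whether this gives useful bounds for channels far from the identity is a question for further work.

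\begin{thebibliography}{99}

\bibitem{devetak}
I.~Devetak and P.~W.~Shor, The capacity of a quantum channel for simultaneous transmission of classical and quantum information, Commun. Math. Phys. \textbf{256}, 287 (2005).

\bibitem{sutter}
D.~Sutter, V.~B.~Scholz, A.~Winter, and R.~Renner, Approximate degradable quantum channels, IEEE Trans. Inf. Theory \textbf{63}, 7832 (2017).

\bibitem{landau}
L.~J.~Landau and R.~F.~Streater, On Birkhoff's theorem for doubly stochastic completely positive maps of matrix algebras, Linear Algebra Appl. \textbf{193}, 107 (1993).

\bibitem{lls}
F.~Leditzky, D.~Leung, and G.~Smith, Quantum and private capacities of low-noise channels, Phys. Rev. Lett. \textbf{120}, 160503 (2018); extended version, arXiv:1705.04335.

\bibitem{llh}
Y.-F.~Lo, Y.-C.~Lee, and M.-H.~Hsieh, Symmetry-enforced quadratic approximate-degradability bounds for noisy Landau--Streater channels, arXiv:2401.16312, version dated 2 October 2026.

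\bibitem{lh}
Y.-C.~Lee and M.-H.~Hsieh, Quadratic approximate degradability is universal near the identity, arXiv:2612.28146 (2026).

\bibitem{watrous}
J.~Watrous, \textit{The Theory of Quantum Information} (Cambridge University Press, Cambridge, 2018).

\bibitem{kadison}
R.~V.~Kadison, A generalized Schwarz inequality and algebraic invariants for operator algebras, Ann. Math. \textbf{56}, 494 (1952).

\bibitem{choi}
M.-D.~Choi, A Schwarz inequality for positive linear maps on $C^*$-algebras, Illinois J. Math. \textbf{18}, 565 (1974).

\bibitem{ksw}
D.~Kretschmann, D.~Schlingemann, and R.~F.~Werner, The information-disturbance tradeoff and the continuity of Stinespring's representation, IEEE Trans. Inf. Theory \textbf{54}, 1708 (2008).

\bibitem{gao}
M.~Gao, Z.~Ji, and C.~Liu, A generalized Stein lemma for quantum channels, arXiv:2609.30762 (2026).

\end{thebibliography}
\end{document}
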